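# Sampled Common Nonmonotone Equilibrium Problems with a Minty Solution: log log(1/ε) Samples Are Necessary and Sufficient for Fast Methods in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel methods for common equilibrium problems compute a point that solves $N$ given problems. We ask how many problems must be sampled from an unknown population in order to compute an $\varepsilon$-solution of all but a fraction $\eta\le 1/5$ of that population. The bifunctions are uniformly Lipschitz, are convex in the second variable, and have a common Minty solution in a compact convex subset of $\mathbb R^d$. No monotonicity is assumed. The usual covering argument requires $N$ of order $d\eta^{-1}\log(1/\varepsilon)$. We give a deterministic parallel algorithm which, for fixed $d$ and fixed confidence, needs only $O(\eta^{-1}\log\log(1/\varepsilon))$ problems and evaluates each of them $O(\log^d(1/\varepsilon))$ times. This order of $N$ is optimal. As $\varepsilon\to0$, every randomized method that evaluates each problem at most $\exp(\log^\kappa(1/\varepsilon))$ times, with $\kappa<1$ fixed, needs $\Omega(d\eta^{-1}\log\log(1/\varepsilon))$ problems, although $O(d/\eta)$ suffice when evaluations are unrestricted. The constant in the upper bound is exponential in $d$. A second algorithm, polynomial in $d$, needs $\tilde O(d^{13/2}\eta^{-1}\sqrt{\log(1/\varepsilon)})$ problems.

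**MSC:** 90C33; 90C15; 68Q25

**Keywords:** nonmonotone equilibrium problems; Minty solution; parallel algorithm; scenario approach; sample complexity

## 1. Introduction

Let $C$ be a nonempty compact convex subset of the closed unit ball of $\mathbb R^d$, and let $f:C\times\mathbb R^d\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] asks for $x\in C$ with
$$f(x,y)\ge0\quad\text{for all }y\in C,\tag{1.1}$$
and the Minty problem asks for $x^*\in C$ with
$$f(y,x^*)\le0\quad\text{for all }y\in C.\tag{1.2}$$
We write $\operatorname{gap}_f(x)=-\min_{y\in C}f(x,y)$ and call $x$ an *$\varepsilon$-solution* of $f$ if $\operatorname{gap}_f(x)\le\varepsilon$.

Ye and He [2], for variational inequalities, and Dinh and Kim [3], for bifunctions, showed that solvability of (1.2) can replace monotonicity in projection methods. In 2018, Iyiola et al. [4] added an inertial step. In 2021, Kankam et al. [5] considered $N$ bifunctions with a common Minty solution and proposed a method of the following form.

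**Algorithm 1.1** (outline of [5]).

**Step 1:** Extrapolate from the last two iterates.

**Step 2:** For $i=1,\dots,N$ in parallel, solve a convex subproblem for $f_i$ and run an Armijo linesearch to obtain a half-space.

**Step 3:** Project onto the intersection of $C$ with all half-spaces obtained so far, and repeat.

The convergence theorem of [5] concerns the $N$ given problems. In the experiments of [5], however, the problems are generated from random matrices and random noise, and the aim is to recover a signal when the type of noise is unknown. The given problems are then only a sample. This raises the question studied here: *how large must $N$ be for the computed point to solve the problems that were not sampled?*

Let $f_1,\dots,f_N$ be independent draws from an unknown law $\mu$ on bifunctions with a common Minty solution. The *risk* of $x\in C$ is
$$V_\varepsilon(x)=\mu\{f:\operatorname{gap}_f(x)>\varepsilon\}.\tag{1.3}$$
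We want a point of risk at most $\eta$.

For convex programs, the scenario theory of Campi and Garatti [6] shows that $N=O(d/\eta)$ suffices, independently of the accuracy. Extensions to variational inequalities, nonconvex programs and minimax problems [7–10] rely on monotonicity-type assumptions, or bound the risk through the number of samples that support the computed solution.

Minty solution sets are convex, so [6] applies to them. But they cannot be located efficiently. Anagnostides et al. [11] showed that approximating a Minty solution needs a number of evaluations polynomial in $1/\varepsilon$ even when $d=1$. In contrast, they find an $\varepsilon$-solution of a Lipschitz variational inequality with a Minty solution in time polynomial in $d$ and $\log(1/\varepsilon)$. For such fast methods, the best a priori bound known to us is $N=O(d\eta^{-1}\log(1/\varepsilon))$, which follows from a covering argument as in [12].

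In this work we show that, for uniformly Lipschitz bifunctions in fixed dimension, the correct dependence on the accuracy is $\log\log(1/\varepsilon)$. The table summarizes the results at constant confidence, for $\eta\le1/5$ and large $L=\log(1/\varepsilon)$.

| Method | Evaluations of each problem | Number $N$ of problems |
|---|---|---|
| Any common $\varepsilon/2$-solution (Lemma 2.4) | depends on the solver | $O(dL/\eta)$ |
| Algorithm 3.1 (Theorem 3.4) | $O(L)^d$ | $O(4^dd^3\log L/\eta)$ |
| Theorem 3.5 | $O(d^2L)$ | $\tilde O(d^{13/2}\sqrt L/\eta)$ |
| Exhaustive probing (Proposition 3.6) | $e^{O(dL)}$ | $O(d/\eta)$ |
| Every method (Theorem 4.2) | at most $e^{L^\kappa}$, $\kappa<1$ | $\Omega((1-\kappa)\,d\log L/\eta)$ |

The difficulty is that an adaptive method lets the sample choose the points at which the sample is examined. A cutting-plane method makes at least of the order of $L$ such choices, so it can end at exponentially many points. Some of these may solve every sampled problem by accident. We construct a method that, with high probability, stays within a set of only $O(L)^d$ points. This set depends on $\mu$ and is unknown to the method, but it does not depend on the sample.

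Several ingredients are known. The cuts are those of [3], with a quantitative margin as in [11]. Coordinatewise recursion for cutting planes appears in [13]. Depth regions are used for stability in [14]. Stopping at the first doubtful comparison is related to the sparse vector technique of adaptive data analysis [15]. The new ingredient is a bisection step, formula (3.2), that passes a whole nested family of cuts from one coordinate to the next in a way that is stable under sampling error.

## 2. Preliminaries and Lemmas

We write $P_C$ for the metric projection onto $C$, $B(x,r)$ for a closed ball, and $\partial_2f(z,z)$ for the subdifferential of $f(z,\cdot)$ at $z$. Throughout, $\varepsilon,\eta,\beta\in(0,1/2]$. A law $\mu$ is *admissible* if there is a point $x^*\in C$ such that $\mu$-almost every $f$ satisfies:

(A1) $f(x,x)=0$ and $f(x,\cdot)$ is convex on $\mathbb R^d$ for every $x\in C$;

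(A2) $|f(x,y)-f(x',y)|\le\|x-x'\|$ for all $x,x',y\in C$, and $\|u\|\le1$ for all $x\in C$ and $u\in\partial_2f(x,x)$;

(A3) $f(y,x^*)\le0$ for all $y\in C$.

Other radii and Lipschitz constants reduce to this case by scaling.

**Definition 2.1.** A *call* to $f$ at $x\in C$ reveals the whole function $f(x,\cdot)$. An *$(N,Q)$-method* knows $C,\varepsilon,\eta$, but not $\mu$. It makes at most $Q$ calls to each of $N$ independent draws from $\mu$ and returns $\hat x\in C$. It may be adaptive and randomized, and all other computation is free. It *succeeds* if $V_\varepsilon(\hat x)\le\eta$.

One call thus provides any proximal step or subgradient of $f(x,\cdot)$.

Put $\tau=\varepsilon^2/16$. For $x\in\mathbb R^d$ and $p=P_Cx$, define the *answer* $g_f(x)$ as follows.

1. If $\|x-p\|\ge\tau$, let $g_f(x)=(x-p)/\|x-p\|$.
2. If $\|x-p\|<\tau$ and $\operatorname{gap}_f(p)\le\varepsilon$, let $g_f(x)=0$.
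3. Otherwise take $y\in\operatorname{argmin}_Cf(p,\cdot)$, put $z=p+\frac\varepsilon4(y-p)$, and take $g_f(x)\in\partial_2f(z,z)$.

In case 3 we select elements of least norm. An answer costs at most two calls.

**Lemma 2.2.** Let $f$ satisfy (A1)–(A3). Then $\|g_f(x)\|\le1$, and
$$g_f(x)\ne0\ \Longrightarrow\ \langle g_f(x),x-x^*\rangle\ge\tau.\tag{2.1}$$
Moreover, $g_f(x)=0$ only in case 2.

*Proof.* Write $g=g_f(x)$. The norm bound is clear. In case 1, $\langle g,p-x^*\rangle\ge0$ by the projection inequality, so $\langle g,x-x^*\rangle\ge\|x-p\|\ge\tau$.

In case 3, put $\theta=\varepsilon/4$. Since $\|z-p\|\le\varepsilon/2$,
$$\langle g,y-z\rangle\le f(z,y)\le f(p,y)+\varepsilon/2\le-\varepsilon/2.$$
As $p-z=-\frac{\theta}{1-\theta}(y-z)$, this gives $\langle g,p-z\rangle\ge\theta\varepsilon/2=2\tau$. Also $\langle g,x^*-z\rangle\le f(z,x^*)\le0$. Hence
$$\langle g,x-x^*\rangle\ge2\tau-\|x-p\|\ge\tau,$$
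and in particular $g\neq0$. ∎

A *group* is a list of $m=\lceil1/\eta\rceil$ independent draws from $\mu$. Its answer at $x$ is the first nonzero answer of its members, or $0$ if there is none. Let $\nu_x$ be the law of this answer with the mass at $0$ removed.

**Lemma 2.3.** If $\mu$ is admissible and $\nu_x(\mathbb R^d)\le3/5$, then $V_\varepsilon(P_Cx)\le\eta$.

*Proof.* Case 1 cannot hold at $x$, so $\nu_x(\mathbb R^d)=1-(1-V_\varepsilon(P_Cx))^m$. A risk above $\eta$ would make this at least $1-e^{-1}>3/5$. ∎

For comparison, we record the covering bound.

**Lemma 2.4.** Let $\mu$ be admissible and $N\ge\eta^{-1}(d\log(9/\varepsilon)+\log(1/\beta))$. With probability at least $1-\beta$, every common $\varepsilon/2$-solution $x$ of $f_1,\dots,f_N$ has $V_\varepsilon(x)\le\eta$.

*Proof.* Take an $\varepsilon/4$-net in $C$ with at most $(9/\varepsilon)^d$ points. By a union bound, with probability at least $1-\beta$ every net point $p$ that is a common $3\varepsilon/4$-solution has $V_{3\varepsilon/4}(p)\le\eta$. The claim follows because each $\operatorname{gap}_f$ is $1$-Lipschitz. ∎

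For a finite Borel measure $\nu$ on $\mathbb R^d$ and $a>0$, the *depth region* is
$$D(\nu,a)=\{g:\nu(H)\ge a\text{ for every closed half-space }H\ni g\}.$$

**Lemma 2.5.** The set $D(\nu,a)$ is convex, and it lies in every closed convex set on which $\nu$ is concentrated. It is nonempty if $a\le\nu(\mathbb R^d)/(d+1)$.

*Proof.* A half-space containing a point of a segment contains one of its endpoints, which gives convexity. The second claim follows by strict separation. The third is the centerpoint theorem [16]. ∎

Given $n$ independent groups, let $\hat\nu_x$ put mass $1/n$ on each of their nonzero answers at $x$. Half-spaces have VC dimension $d+1$, so the uniform law of large numbers takes the following form.

**Lemma 2.6** ([17]). There is an absolute constant $c_0$ with the following property. Let $x$ be fixed, $\gamma,\delta\in(0,1)$ and $n\ge c_0\gamma^{-2}(d+\log(1/\delta))$. Then, with probability at least $1-\delta$,
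$$|\hat\nu_x(H)-\nu_x(H)|\le\gamma\quad\text{for every closed half-space }H.\tag{2.2}$$

Taking $H\supset B(0,1)$ shows that (2.2) also compares the total masses. The next two results are used only in Theorem 3.5.

**Lemma 2.7** ([18]). There are an absolute constant $c_1$ and a randomized mechanism with the following property. Let $\alpha\in(0,1/2]$. Given $n\ge c_1\alpha^{-2}\sqrt k\log^2(k/(\alpha\beta))$ independent samples from a law, the mechanism estimates the means of $k$ adaptively chosen functions with values in $[-1,1]$. With probability at least $1-\beta$, all its errors are at most $\alpha$.

**Lemma 2.8** ([19], Section 3.3). There is an absolute constant $c_2>0$ such that, for every unit vector $e$, the set $\{v\in B(0,1):\langle e,v\rangle\ge-1/(2d)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-c_2/d}\operatorname{vol}B(0,1)$.

## 3. Main results

A *chain of length $K$* in $\mathbb R^j$ is a sequence $G=(G_0\subset G_1\subset\dots\subset G_K)$ of nonempty convex sets. Two chains $G,R$ of length $K$ are *interleaved* if
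$$G_k\subset R_{k+1}\quad\text{and}\quad R_k\subset G_{k+1}\qquad(0\le k<K).$$
For $A\subset\mathbb R^{j+1}$ put $\pi(A)=\{g\in\mathbb R^j:(g,0)\in A\}$, where $\mathbb R^0=\{0\}$. Call $A$ *balanced* if $\pi(A)\neq\emptyset$. If a convex set is not balanced, then the last coordinates of its elements are all positive or all negative.

**Algorithm 3.1.**

**Step 1:** Set
$$T=\lceil\log_2(128d/\varepsilon^2)\rceil,\qquad \gamma=\frac{2^{-d}}{3(d+1)},\qquad n=\lceil c_0\gamma^{-2}(d+\log(T^d/\beta))\rceil .$$
Draw $N=nm$ problems and divide them into $n$ groups. Run SEARCH on the unique point of $\mathbb R^0$.

For $u\in\mathbb R^j$, the procedure SEARCH$(u)$ either halts the whole algorithm or returns a chain of length $K=2^j-1$ in $\mathbb R^j$. It consists of Steps 2–6.

**Step 2:** Suppose $j=d$, in which case we call $u$ a *leaf*. Compute the answers of all groups at $u$ in parallel. If $\hat\nu_u(\mathbb R^d)\le1/2$, halt with output $\hat x=P_Cu$. Otherwise return
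$$G_k=D\big(\hat\nu_u,(2^d-k)\gamma\big),\qquad0\le k\le2^d-1.\tag{3.1}$$

**Step 3:** Suppose $j<d$. Set $[a,b]=[-2,2]$. Let $G^-$ and $G^+$ be the constant chains of length $2K+1$ with values $\{-e_{j+1}\}$ and $\{e_{j+1}\}$, where $e_{j+1}$ is the last unit vector of $\mathbb R^{j+1}$.

**Step 4:** For $i=1,\dots,T$, put $t_i=(a+b)/2$ and $G^i=\text{SEARCH}(u,t_i)$. Then:

- if $G^i_1$ is balanced, go to Step 6;
- otherwise, if $G^i_0$ contains a vector with positive last coordinate, set $b=t_i$ and $G^+=G^i$;
- otherwise set $a=t_i$ and $G^-=G^i$.

**Step 5:** Put $G^{T+1}_k=\operatorname{conv}(G_k^-\cup G_k^+)$ for $0\le k\le 2K+1$.

**Step 6:** For $1\le l\le K+1$, let $s(l)$ be the first index $i$ for which $G^i_l$ is balanced. Return
$$G_k=\operatorname{conv}\bigcup_{i\le s(K+1-k)}\pi\big(G^i_{K+1+k}\big),\qquad0\le k\le K.\tag{3.2}$$

**Remark 3.2.** 1. The same sample is used at every leaf. The output is not required to solve every sampled problem.

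2. Sampling error can change both the time at which a bisection stops and the cuts visible at that time. Increasing $k$ in (3.2) allows a later stop and admits more cuts, so it absorbs both errors. This double use of the index halves the length of the chain at each level, and it is the source of the factor $4^d$ below.

**Lemma 3.3.** Let $\mu$ be admissible. Almost surely, Algorithm 3.1 is well defined and halts in Step 2 after visiting at most $T^d$ leaves.

*Proof.* Since $2^d\gamma=1/(3(d+1))$, Lemma 2.5 shows that (3.1) is a chain.

In Step 5, $G_0^+$ contains a vector with positive last coordinate and $G_0^-$ contains one with nonpositive last coordinate. Hence $G_0^{T+1}$ is balanced. So, however Step 6 is reached, $s(1)$ is the last index computed, and $s(l)$ exists and is nonincreasing in $l$. The sets (3.2) therefore increase with $k$. The set $G_0$ is nonempty because $G_{K+1}^{s(K+1)}$ is balanced.

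Let $h=4\cdot2^{-T}\le\tau/(2d)$ and $\tau_j=\tau-(d-j)h$. Write $x^*_{\le j}$ for the first $j$ coordinates of $x^*$. We claim that every set in a chain returned at $u\in\mathbb R^j$ lies in the closed convex set
$$W(u)=\{g\in\mathbb R^j:\|g\|\le1,\ \langle g,u-x^*_{\le j}\rangle\ge\tau_j\}.$$
For $j=d$ this follows from Lemmas 2.2 and 2.5. Let $j<d$ and assume the claim for $j+1$. For each computed $i\le T$ we have $G^i_k\subset W(u,t_i)$, so $\pi(G^i_k)\subset W(u)$.

Throughout Step 4 we have $G_k^-\subset W(u,a)$ and $G_k^+\subset W(u,b)$. This holds initially because $|x^*_{j+1}|\le1$. In Step 5 we have $b-a=h$, so every $g\in G_k^{T+1}$ satisfies $\|g\|\le 1$ and
$$\langle g,(u,a)-x^*_{\le j+1}\rangle\ge\tau_{j+1}-h=\tau_j.$$
Thus $\pi(G_k^{T+1})\subset W(u)$ as well, and the claim follows from (3.2).

For $j=0$ the set $W$ is empty, since $\tau_0\ge\tau/2>0$. Hence the initial call cannot return a chain. The recursion has depth $d$ and branching at most $T$, so the algorithm halts at one of at most $T^d$ leaves. ∎

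**Theorem 3.4.** Let $\mu$ be admissible. Algorithm 3.1 uses
$$N=O\!\left(\frac{4^dd^2}{\eta}\Big(d\log T+\log\frac1\beta\Big)\right),\qquad T=\lceil\log_2(128d/\varepsilon^2)\rceil,$$
sampled problems and at most $2T^d$ calls to each. With probability at least $1-\beta$, its output satisfies $V_\varepsilon(\hat x)\le\eta$. The implied constant is absolute.

*Proof.* The counts follow from Step 1 and Lemma 3.3. We prove the risk bound in four steps.

**Step (i): A reference run that does not depend on the sample.** Consider SEARCH with two changes.

- It never halts at a leaf $u$. If $\nu_u(\mathbb R^d)\ge1/3$, it returns (3.1) with $\nu_u$ in place of $\hat\nu_u$. Otherwise it returns the constant chain $\{0\}$.
- The first test in Step 4 is omitted, so all $T$ bisections and Step 5 are always executed.

Step 6 is unchanged. As in Lemma 3.3, the sets formed in Step 5 are balanced, so every call returns a chain. Denote the chain returned at $u$ by $R(u)$.

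Started on $\mathbb R^0$, this run visits a set $X$ of at most $T^d$ leaves, and $X$ does not depend on the sample. By Lemma 2.6 with $\delta=\beta/T^d$, the event
$$\mathcal E=\{\text{(2.2) holds at every }x\in X\}$$
has probability at least $1-\beta$. We work on $\mathcal E$ and prove the following by downward induction on $j$.

*Claim.* Let $u\in\mathbb R^j$ occur in the reference run. Then the actual SEARCH$(u)$ visits only leaves in $X$. If it returns a chain, that chain is interleaved with $R(u)$.

**Step (ii): Leaves.** Let $u\in X$ and suppose that SEARCH$(u)$ returns. Since $\gamma\le1/12$, we have $\nu_u(\mathbb R^d)>1/2-\gamma\ge1/3$. Thus $R(u)$ consists of depth regions of $\nu_u$. For $a>\gamma$, (2.2) gives
$$D(\nu_u,a)\subset D(\hat\nu_u,a-\gamma),\qquad D(\hat\nu_u,a)\subset D(\nu_u,a-\gamma).$$
This is the required interleaving.

**Step (iii): The induction step.** Let $j<d$ and $K=2^j-1$. Write $G^i$ and $s(l)$ for the quantities in the actual call at $u$. Write $R^i$ and $r(l)$ for their counterparts in the reference call.

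Both calls start with the same interval. Suppose they use the same $t_i$. By the induction hypothesis, SEARCH$(u,t_i)$ stays in $X$, and if it returns, then $G^i$ and $R^i$ are interleaved. If the actual bisection continues, then $G_1^i$ is not balanced. This convex set contains both $G_0^i$ and $R_0^i$, so the last coordinates in these two sets have the same strict sign. Hence both calls keep the same half of the interval.

It follows that the actual midpoints form an initial segment of the reference midpoints, and that all visited leaves lie in $X$.

Now suppose that the actual call returns, and put $p=s(1)$. The chains $G^i$ and $R^i$ are interleaved for every $i\le p$. This includes $i=T+1$ when $p=T+1$, because taking convex hulls of unions preserves interleaving. For $1\le l\le K$ we obtain
$$r(l+1)\le s(l)\le p,\qquad s(l+1)\le r(l).\tag{3.3}$$
For the first inequality, note that at $i=s(l)$ the balanced set $G_l^i$ is contained in $R^i_{l+1}$. For the last, the symmetric argument applies if $r(l)\le p$, and otherwise $s(l+1)\le p<r(l)$.

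Fix $0\le k<K$ and apply (3.3) with $l=K-k$. Every $i\le s(K+1-k)$ satisfies $i\le r(K-k)$ and $G^i_{K+1+k}\subset R^i_{K+2+k}$. By (3.2),
$$G_k\subset R(u)_{k+1}.$$
Likewise, every $i\le r(K+1-k)$ satisfies $i\le s(K-k)\le p$ and $R^i_{K+1+k}\subset G^i_{K+2+k}$. Hence
$$R(u)_k\subset G_{k+1}.$$
This proves the Claim.

**Step (iv): The output.** By Lemma 3.3 and the Claim, the algorithm halts at a leaf $x\in X$. There
$$\nu_x(\mathbb R^d)\le\tfrac12+\gamma\le\tfrac7{12}<\tfrac35 .$$
Lemma 2.3 gives $V_\varepsilon(P_Cx)\le\eta$. ∎

The linear dependence on $\log(1/\varepsilon)$ can also be avoided at a cost polynomial in $d$.

**Theorem 3.5.** With $T$ as above, there is a randomized $(N,Q)$-method with
$$N=O\big(\eta^{-1}d^{13/2}\sqrt T\log^2(dT/\beta)\big),\qquad Q=O(d^2T),$$
that succeeds with probability at least $1-\beta$ for every admissible $\mu$.

*Proof.* We run an ellipsoid method that accesses the groups only through Lemma 2.7, with $\alpha=1/(40d^{5/2})$. Assume that all estimates are $\alpha$-accurate. We maintain an ellipsoid
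$$E=\{c-Av:\|v\|\le1\}\supset B(x^*,\tau),$$
starting from $B(0,2)$.

Let $g$ be the answer of a random group at $c$. Put $\xi=A^{\mathsf T}g/\|A^{\mathsf T}g\|$, with $\xi=0$ if $g=0$. By (2.1),
$$\langle \xi,v\rangle\ge0\quad\text{whenever }c-Av\in B(x^*,\tau).\tag{3.4}$$
Estimate $q=\Pr(\xi\ne0)=\nu_c(\mathbb R^d)$. If the estimate is at most $1/2$, return $P_Cc$. Lemma 2.3 shows that this point has risk at most $\eta$.

Otherwise $q\ge19/40$. The $2d$ numbers $\mathbb E(\pm \xi_i)_+$ have sum $\mathbb E\|\xi\|_1\ge q$. Estimate them, and choose the index $i$ and the sign with the largest estimate. Then estimate the $d$ coordinates of
$$w=\mathbb E\big[\xi\,\mathbf 1\{\pm \xi_i>0\}\big].$$
The resulting vector $\hat w$ satisfies $\|\hat w\|\ge q/(2d)-3\alpha\ge1/(8d)$. For every $v$ as in (3.4) we have $\langle w,v\rangle\ge0$ and $\|v\|\le 1$, so
$$\langle\hat w/\|\hat w\|,v\rangle\ge-8d\cdot\alpha\sqrt d\ge-1/(2d).$$
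By Lemma 2.8, we can replace $E$ by an ellipsoid that contains $B(x^*,\tau)$ and has volume at most $e^{-c_2/d}\operatorname{vol}E$.

There can be at most $d^2\log(2/\tau)/c_2\le d^2T/c_2$ such replacements, so we allow $\lceil d^2T/c_2\rceil+1$ rounds. Each round uses $3d+1$ estimates and at most two calls to each problem. Lemma 2.7 with $k=O(d^3T)$ gives the result. ∎

If evaluations are unrestricted, the classical scenario bound removes the dependence on $\varepsilon$ altogether.

**Proposition 3.6.** There is an $(N,Q)$-method with $N=\lceil2\eta^{-1}(d+\log(1/\beta))\rceil$ and $Q\le2(65/\varepsilon^2)^d$ that succeeds with probability at least $1-\beta$ for every admissible $\mu$.

*Proof.* Take a set $\Gamma$ of at most $(1+4/\tau)^d$ points such that every point of $B(0,1)$ is at distance less than $\tau/2$ from $\Gamma$. The closed convex set
$$S_f=\{x\in\mathbb R^d:\langle g_f(z),z-x\rangle\ge\tau/2\text{ for all }z\in\Gamma\text{ with }g_f(z)\ne0\}$$
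contains $B(x^*,\tau/2)$. Let $\bar x$ be the point of least norm in $\bigcap_iS_{f_i}$.

The theorem of [6] concerns sampled convex programs in $d'$ variables with a linear objective, unique solutions, and feasible sets with nonempty interior. It states that the violation probability of the solution exceeds $\eta$ with probability at most $\Pr(\mathrm{Bin}(N,\eta)<d')$. In epigraph form our program has $d'=d+1$. Therefore
$$\Pr\big(\mu\{f:\bar x\notin S_f\}>\eta\big)\le2^d(1-\eta/2)^N\le\beta.$$

Since $\|\bar x\|\le1$, there is $z\in\Gamma$ with $\|z-\bar x\|<\tau/2$. Return $P_Cz$. If $\bar x\in S_f$, then $g_f(z)=0$, so $P_Cz$ is an $\varepsilon$-solution of $f$. ∎

## 4. Examples and Lower Bounds

We first show that being a common solution of the sampled problems does not by itself improve on the logarithm in Lemma 2.4.

**Example 4.1.** Let $C=[0,1]$ and $M=\lfloor1/(17\varepsilon)\rfloor\ge8$. Divide $[1/2,1]$ into equal intervals $I_1,\dots,I_M$. For independent fair bits $\sigma_t$, put
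$$F(x)=\tfrac12\sum_{t=1}^M\sigma_t\operatorname{dist}(x,\mathbb R\setminus I_t),\qquad f(x,y)=F(x)(y-x).$$
This law is admissible with $x^*=0$. If $N\le\log_2(M/4)$, then with probability at least $1-e^{-4}$ some index $t$ has $\sigma_t=0$ in all sampled problems. The midpoint of $I_t$ is then an exact common solution. Its gap is at least $1/(16M)>\varepsilon$ whenever $\sigma_t=1$, so its risk is $1/2$.

The next result applies to all methods.

**Theorem 4.2.** Let $C=[0,d^{-1/2}]^d$ and $\eta\le1/5$. Let $Q\ge\log_2(1/\varepsilon)$ be an integer, and suppose that
$$M:=\left\lfloor\frac{\log(1/(25d\varepsilon))}{2\log(300Q^2)}\right\rfloor\ge4,\qquad N\le\frac d{25\eta}\log_2\frac M4 .$$
Then for every $(N,Q)$-method there is an admissible law, supported on variational inequalities, for which the method succeeds with probability less than $1/2$.

*Proof.* **Step (i): A random admissible law.** Put $\ell=d^{-1/2}$ and $b=100Q^2$. We carry out the following construction independently for each coordinate $i$, and omit the index $i$ where possible.

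Start with $I_0=(-\ell,2\ell)$. Given the open interval $I_t$, let $J_t$ be its closed middle third. Divide $J_t$ into $b$ equal parts, and let $I_{t+1}$ be the interior of one part chosen uniformly at random. Thus $J_0=[0,\ell]$, and $I_M$ has length $w=3\ell(3b)^{-M}$. Let $x_i^*$ be the midpoint of $I_M$.

For $0\le t<M$ define
$$\psi_t(r)=\operatorname{sign}(r-x_i^*)\,\operatorname{dist}\big(r,(\mathbb R\setminus I_t)\cup J_{t+1}\big).$$
Since $x_i^*\in J_{t+1}$, this function is piecewise linear, is $1$-Lipschitz, and is determined by $I_t$ and $I_{t+1}$ alone. It vanishes outside $I_t\setminus J_{t+1}$. Hence at most two of the functions $\psi_t$ are nonzero at any point.

For $\sigma=(\sigma_0,\dots,\sigma_{M-1})\in\{0,1\}^M$ put
$$F_{i,\sigma}=\tfrac14\sum_{t<M}\sigma_t\psi_t,\qquad f_{i,\sigma}(x,y)=F_{i,\sigma}(x_i)(y_i-x_i).$$
On $[0,\ell]$, the function $F_{i,\sigma}$ is $\frac12$-Lipschitz, is bounded by $\frac12$ in absolute value, and satisfies $F_{i,\sigma}(r)(r-x_i^*)\ge0$. Hence (A1)–(A3) hold.

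Let $\mu$ produce the zero bifunction with probability $1-5\eta$. Otherwise it produces $f_{i,\sigma}$ with $i$ and $\sigma$ independent and uniform. We call $i$ the *type* of the problem.

**Step (ii): A successful method must locate many of the innermost intervals.** Suppose that $x\in C$ and $x_i\notin I_M$. Let $H_t$ be the closed interval concentric with $I_t$ and of two thirds of its length. Since $x_i\in H_0\setminus H_M$, there is $t<M$ with $x_i\in H_t\setminus H_{t+1}$.

For this $t$, both $|\psi_t(x_i)|$ and $|x_i-x_i^*|$ are at least $w/6$. Whenever $\sigma_t=1$, it follows that
$$\operatorname{gap}_{f_{i,\sigma}}(x)\ge-f_{i,\sigma}(x,x^*)\ge\frac{w^2}{144}=\frac{(300Q^2)^{-2M}}{16d}>\varepsilon.$$
So each such coordinate contributes at least $5\eta/(2d)$ to $V_\varepsilon(x)$. Success therefore requires $\hat x_i\in I_M$ for more than $d/2$ coordinates.

**Step (iii): The sample usually has a blank level.** Fix $i$. Let $N_i$ be the number of sampled problems of type $i$, and put $k=\lfloor\log_2(M/4)\rfloor$. Markov's inequality gives
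$$\Pr(N_i>k)\le\frac{5\eta N}{d(k+1)}\le\frac15.$$
Call a level $t<M$ *blank* if $\sigma_t=0$ in all sampled problems of type $i$. Given $N_i\le k$, the probability that no level is blank is at most
$$(1-2^{-k})^M\le e^{-4}<0.02.$$

**Step (iv): A blank level hides all later ones.** Suppose that $N_i\le k$ and that $t$ is the first blank level. Condition on:

- the types and bits of all sampled problems;
- the internal randomness of the method;
- all intervals of the other coordinates;
- the intervals $I_0,\dots,I_t$ of coordinate $i$.

Then $I_{t+1}$ is still uniform among $b$ disjoint intervals.

Simulate the method with the terms $\psi_t,\psi_{t+1},\dots$ deleted from every problem of type $i$. This simulated run is determined by the conditioning. Its calls to problems of type $i$, together with its output, involve at most $kQ+1$ points. Since $k\le M\le Q$, the probability that one of these points has its $i$th coordinate in $I_{t+1}$ is at most $(kQ+1)/b\le0.02$.

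In the sampled problems of type $i$, the term $\psi_t$ has coefficient zero, and all later terms vanish outside $I_{t+1}$. So if none of these points falls in $I_{t+1}$, the real run coincides with the simulated one. In that case $\hat x_i\notin I_{t+1}\supset I_M$.

Altogether, $\Pr(\hat x_i\in I_M)\le0.24$ for each $i$. By Step (ii) and Markov's inequality, the success probability, averaged over the random intervals, is at most $0.48$. Some fixed choice of the intervals therefore gives the required law. ∎

**Corollary 4.3.** Fix $d\ge1$ and $\kappa\in(0,1)$. Let $N^*(\varepsilon,\eta,Q)$ be the least $N$ such that, for every $C$, some $(N,Q)$-method succeeds with probability at least $1/2$ for all admissible laws. There are an absolute constant $c$ and a number $\varepsilon_0(d,\kappa)>0$ such that
$$\frac{(1-\kappa)d}{25\eta}\log\log\frac1\varepsilon\ \le\ N^*(\varepsilon,\eta,Q)\ \le\ \frac{c\,4^dd^3}{\eta}\log\log\frac1\varepsilon$$
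whenever $\varepsilon\le\varepsilon_0$, $\eta\le1/5$ and $2T^d\le Q\le\exp(\log^\kappa(1/\varepsilon))$.

*Proof.* The upper bound is Theorem 3.4 with $\beta=1/2$. For small $\varepsilon$ and $Q$ in the stated range, $Q\ge\log_2(1/\varepsilon)$ and $M\ge\frac15\log^{1-\kappa}(1/\varepsilon)$. Hence $\log_2(M/4)\ge(1-\kappa)\log\log(1/\varepsilon)$ for small $\varepsilon$, and Theorem 4.2 gives the lower bound. ∎

**Remark 4.4.** For $C$, $\eta$ and $Q$ as in Theorem 4.2, any method that succeeds with probability at least $1/2$ for all admissible laws must have $M<4\cdot2^{25\eta N/d}$. Consequently,
$$\varepsilon\ \ge\ \frac1{25d}\,(300Q^2)^{-10\cdot2^{25\eta N/d}}.$$
With a fixed sample size, the guaranteed accuracy on unseen problems can therefore improve only polynomially in the number of calls. On the sampled problems themselves, the ellipsoid method with the cuts of Lemma 2.2 improves the accuracy geometrically.

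## 5. Conclusion

We have studied how many nonmonotone equilibrium problems must be sampled in order to solve most of their population, assuming uniformly Lipschitz bifunctions with a common Minty solution. In each fixed dimension, and throughout the range of evaluation budgets in Corollary 4.3, the answer is $\Theta(\eta^{-1}\log\log(1/\varepsilon))$. This dependence on the accuracy is exponentially smaller than in the covering bound. The lower bound also shows that the accuracy-free guarantee of convex scenario theory, although still valid, cannot be attained by fast methods.

The dependence on $d$ is not settled: our lower bound is linear and our doubly logarithmic upper bound is exponential. Because of this constant, Algorithm 3.1 improves on the covering bound only at very high accuracy. It remains open whether a number of problems polynomial in $d$, $1/\eta$ and $\log\log(1/\varepsilon)$ can be combined with a number of calls polynomial in $d$ and $\log(1/\varepsilon)$.
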